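\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\Ex}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\nT}[1]{\|#1\|_T}

\title{A Short Proof of the Communication Complexity of\\
Decentralized Stochastic Bilevel Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Decentralized stochastic bilevel optimization lets $K$ workers solve a nested
learning problem without pooling their data. Zhang, Thai, Wu and Gao proved that
two variance-reduced algorithms, one with \textit{simultaneous} and one with
\textit{alternating} updates, reach accuracy $\epsilon$ in
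$O(1/(K(1-\lambda)^4\epsilon^{3/2}))$ iterations with no bound on heterogeneity,
where $1-\lambda$ is the spectral gap. Their analysis takes thirty lemmas and two
potential functions with fourteen weights each. We give one self-contained proof
for both algorithms, with five short lemmas and no potential function. It shows
that, in mean square over the whole run, the averaged search direction equals the
hypergradient up to relative error $1/2$ and a small additive term. The same proof
replaces $(1-\lambda)^4$ by $(1-\lambda)^2$ and, with another tuning, removes the
spectral gap from the leading term.
\end{abstract}

\section{Introduction}
Hyperparameter tuning and meta-learning minimize one loss at the minimizer of
another. When the data are held by $K$ workers who talk only to their neighbors,
the problem reads
\begin{equation}\label{eq:problem}
\min_{x\in\R^{d_x}} F(x)=f(x,y^*(x)),\qquad
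y^*(x)=\arg\min_{y\in\R^{d_y}} g(x,y),
\end{equation}
with $f=\frac1K\sum_k f^{(k)}$ and $g=\frac1K\sum_k g^{(k)}$. The local losses
$f^{(k)}=\Ex f^{(k)}(\cdot\,;\xi)$ and $g^{(k)}=\Ex g^{(k)}(\cdot\,;\zeta)$ are
expectations under distributions that vary from worker to worker.

For identically distributed data, VRDBO \cite{gao} needs
$O(1/(K(1-\lambda)^2\epsilon^{3/2}))$ iterations. Zhang, Thai, Wu and Gao
\cite{ztwg} obtained the same dependence on $K$ and $\epsilon$ for heterogeneous
data, with the algorithms DSVRBGD-S and DSVRBGD-A. This paper reproves their main
results, Theorems~1 and~2 of \cite{ztwg}. Three things make the original proofs
long.

\textbf{Many errors are coupled.} Each of three variables has a consensus error, a
tracking error and two estimation errors, and two of the variables also have an
optimization error. In \cite{ztwg} these fourteen quantities are given weights so
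that their one-step recursions cancel. \textit{Can they be controlled without
finding such weights?}

\textbf{Projection does not commute with averaging.} One variable is projected onto
a ball by each worker. In \cite{ztwg} this step is the source of the factor
$(1-\lambda)^{-4}$. \textit{Does it have to cost anything?}

\textbf{Alternating updates shift the time index.} The shift changes the one-step
recursions, so \cite{ztwg} builds a second potential function. \textit{Can one
argument cover both update orders?}

\begin{table}[t]
\centering\small
\caption{The two analyses of DSVRBGD-S and DSVRBGD-A, with $\rho=1-\lambda$. The
communication complexity is $O(d_x+d_y)$ times the number of iterations.}
\label{tab}
\medskip
\begin{tabular}{lccc}
\toprule
Analysis & Lemmas & Potential functions & Iterations\\
\midrule
Zhang et al.\ \cite{ztwg} & 30 & two, 14 weights each
  & $O\big(\frac{1}{K\rho^4\epsilon^{3/2}}\big)$\\[3pt]
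This paper, Corollary~\ref{cor:source} & 5 & none
  & $O\big(\frac{1}{K\rho^2\epsilon^{3/2}}\big)$\\[3pt]
This paper, Corollary~\ref{cor:free} & the same 5 & none
  & $O\big(\frac{1}{K\epsilon^{3/2}}+\frac{1}{\rho^3\epsilon}\big)$\\
\bottomrule
\end{tabular}
\end{table}

We answer these questions as follows (see also Table~\ref{tab}).
\begin{itemize}
\item We measure every error in one norm on whole trajectories and treat the three
variables as one vector. The estimates then combine by substitution.
\item We handle the projection by contracting the distance of all local copies from
the target, rather than the distance of their mean. The projection then costs
nothing, and the rate improves.
\item We treat both update orders at once. The order enters the estimates through
the single line \eqref{eq:query}.
\end{itemize}
The proof uses no lemma of \cite{ztwg} and no outside convergence result.

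\section{Related Works}
\subsection{Stochastic Bilevel Optimization}
The regularity facts in Lemma~\ref{lem:problem} are standard \cite{ghadimi}; we
include their proof. Updating a Hessian-inverse-vector product as a third variable
in a single loop is due to \cite{lgh,dagreou}, and the gradient estimator is STORM
\cite{storm}. General treatments of such coupled sequences on one machine appear in
\cite{shen,chu}. Li, Pu, Chen and Wu \cite{lpcw} apply the small-gain theorem to a
bilevel method that is deterministic and centralized, with a strongly convex upper
level.

\subsection{Decentralized Stochastic Bilevel Optimization}
The closest work is \cite{ztwg}, whose algorithms and assumptions we take over.
Dong, Ma, Yang and Yin \cite{dong} combine gradient tracking with a projected third
variable for exact gradients, using a potential function with eight weights. D-SOBA
\cite{kong} and SPARKLE \cite{sparkle} have network-independent leading terms, at
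the slower order $1/(K\epsilon^2)$. More recent methods include \cite{yin,ma}. We
know of no earlier simplification of the theorems of \cite{ztwg}.

Our technique comes from single-level optimization. Bounding norms of whole
sequences around a loop is the small-gain method, which Nedi\'c, Olshevsky and Shi
\cite{nos} brought to gradient tracking. Xin, Khan and Kar \cite{xin} analyze STORM
with gradient tracking through time-summed errors. Our Lemma~\ref{lem:noise} is a
counterpart of their estimates, and Corollary~\ref{cor:free} borrows their tuning.
Unrolling the tracking recursion to exploit independent noise is also a known device
\cite{koloskova,acs}. What we add is the reduction of the projected, alternating
bilevel iteration to a few estimates of this kind.

\section{Preliminaries}
We work under the assumptions of \cite{ztwg}. They hold for every worker $k$, all
constants are positive, and Lipschitz continuity is in $(x,y)$.
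Assumptions~\ref{a:f} and~\ref{a:g} apply to each sample and to the expected losses.

\begin{assumption}\label{a:sc}
Each $g^{(k)}(x,\cdot)$ is $\mu$-strongly convex.
\end{assumption}
\begin{assumption}\label{a:f}
The maps $\nabla_1f^{(k)}$ and $\nabla_2f^{(k)}$ have Lipschitz constants
$\ell_{f_x}$ and $\ell_{f_y}$, and $\|\nabla_2f^{(k)}\|\le c_{f_y}$.
\end{assumption}
\begin{assumption}\label{a:g}
The maps $\nabla_2g^{(k)}$, $\nabla^2_{12}g^{(k)}$, $\nabla^2_{22}g^{(k)}$ have
Lipschitz constants $\ell_{g_y}$, $\ell_{g_{xy}}$, $\ell_{g_{yy}}$. Moreover
$\|\nabla^2_{12}g^{(k)}\|\le c_{g_{xy}}$ and
$\mu I\preceq\nabla^2_{22}g^{(k)}\preceq\ell_{g_y}I$.
\end{assumption}
\begin{assumption}\label{a:var}
The five sampled derivatives above are unbiased, with variance at most $\sigma^2$.
\end{assumption}
\begin{assumption}\label{a:graph}
Workers communicate through a symmetric doubly stochastic matrix $E$, and
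$J=E-\frac1K\mathbf 1\mathbf 1^\top$ has spectral norm $\lambda<1$.
\end{assumption}

\begin{remark}\label{rem:conv}
We make explicit three conventions on which the proofs in \cite{ztwg} also rely.
First, $F_*=\inf F>-\infty$. Second, the initial point satisfies
$\|z_0\|\le c_{f_y}/\mu$. Third, samples are fresh: they are drawn after the point
at which they are used has been computed, independently across workers and of the
past. In DSVRBGD-S the three updates may share a sample; in DSVRBGD-A each draws
its own. The pseudocode of \cite{ztwg} does not distinguish these samples, but the
proof of its Lemma~20 sets a cross term to zero, which uses this independence.
\end{remark}

Put $\rho=1-\lambda$. Local vectors are stored as the $K$ columns of a matrix $A$,
and a single vector is identified with $K$ copies of itself. Let $\bar A$ be the
mean column, $A^\perp=A-\bar A$, and $|A|=K^{-1/2}\|A\|_F$, which is the Euclidean
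norm on vectors. Then
\[
|A|^2=|\bar A|^2+|A^\perp|^2,\qquad \overline{AE}=\bar A,\qquad
(AE)^\perp=A^\perp J,\qquad |AE-A|\le2|A^\perp|.
\]
For a random sequence $(A_t)$ we use the \textit{trajectory norm}
\[
\nT{A_t}=\Big(\frac1T\sum_{t=0}^{T-1}\Ex|A_t|^2\Big)^{1/2}.
\]
Delaying a sequence, with zeros inserted at the start, does not increase this norm.
We write $u\lesssim v$ if $u\le Cv$, where $C$ depends only on the constants in
Assumptions~\ref{a:sc}--\ref{a:g}.

\section{Decentralized Stochastic Bilevel Gradient Descent}
\subsection{Estimation of Stochastic Hypergradient}
Let $\theta=(x,y,z)$ range over the convex set
$\mathcal C=\R^{d_x}\times\R^{d_y}\times\{z\in\R^{d_y}:|z|\le c_{f_y}/\mu\}$. The
three search directions of worker $k$ form one vector field,
\[
G^{(k)}(\theta;\hat\xi)=
\begin{pmatrix}
\nabla_1f^{(k)}(x,y;\xi)-\nabla^2_{12}g^{(k)}(x,y;\zeta)\,z\\
\nabla_2g^{(k)}(x,y;\zeta)\\
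\nabla^2_{22}g^{(k)}(x,y;\zeta)\,z-\nabla_2f^{(k)}(x,y;\xi)
\end{pmatrix},\qquad \hat\xi=(\xi,\zeta).
\]
Its expectation is $G^{(k)}(\theta)$, and $G=\frac1K\sum_kG^{(k)}$. A subscript
$i\in\{1,2,3\}$ selects a block. For a matrix $\Theta$, the matrix $\bG(\Theta)$ is
obtained by applying $G^{(k)}$ to column $k$, and likewise $\bG(\Theta;\hat\xi)$.
Finally,
\[
z^*(x)=[\nabla^2_{22}g(x,y^*(x))]^{-1}\nabla_2f(x,y^*(x)),\qquad
\theta^*(x)=(x,y^*(x),z^*(x)).
\]

\subsection{The Simultaneous and Alternating Algorithms}
We restate Algorithm~1 of \cite{ztwg} in stacked form. The iterate
$\Theta_t=(X_t,Y_t,Z_t)$ has mean $\bar\Theta_t=(\bar x_t,\bar y_t,\bar z_t)$, and
all workers start at $(x_0,y_0,z_0)\in\mathcal C$. The parameters are
$\eta\in(0,1]$ and $\alpha_i,\beta_i>0$, with $a_i=\alpha_i\eta^2\le1$. Let
$\mathsf B=\operatorname{diag}(\beta_1I,\beta_2I,\beta_3I)$, and let $\mathcal P$
project each column onto $\mathcal C$, which affects only $z$. Starting from
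$M_{-1}=S_{-1}=0$,
\begin{align}
M_{i,t}&=\bG_i(\Phi_{i,t};\hat\xi_{i,t})
 +(1-a_i)\big(M_{i,t-1}-\bG_i(\Phi_{i,t-1};\hat\xi_{i,t})\big)
 \qquad(t\ge1),\label{eq:M}\\
S_t&=S_{t-1}E+M_t-M_{t-1},\label{eq:S}\\
\Theta_{t+1}&=(1-\eta)\Theta_t+\eta\,\mathcal P(\Theta_tE-\mathsf BS_t).
 \label{eq:Theta}
\end{align}
At $t=0$, $M_{i,0}$ is the average of $\bG_i(\Phi_{i,0};\cdot)$ over $B_0$
independent samples. The blocks of $M$ and $S$ are called $U,V,W$ and $P,Q,R$ in
\cite{ztwg}. The two algorithms differ in their query points $\Phi_{i,t}$.

\textbf{DSVRBGD-S} takes $\Phi_{i,t}=\Theta_t$ for all $i$.

\textbf{DSVRBGD-A} updates $y$, then $z$, then $x$, and takes
\[
\Phi_{2,t}=\Theta_t,\qquad \Phi_{3,t}=(X_t,Y_{t+1},Z_t),\qquad
\Phi_{1,t}=(X_t,Y_{t+1},Z_{t+1}).
\]
In both cases all iterates and query points have their columns in $\mathcal C$.
Averaging \eqref{eq:S} and the first block of \eqref{eq:Theta} gives
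\begin{equation}\label{eq:mean}
\bar S_t=\bar M_t,\qquad \bar x_{t+1}=\bar x_t-\eta\beta_1\bar M_{1,t}.
\end{equation}

\section{Convergence Analysis}
We state the results here. Appendix~\ref{app:useful} contains two elementary
lemmas, Appendix~\ref{app:sketch} an outline, and Appendix~\ref{app:proof} the
proof.

\subsection{Convergence Rate}
\begin{theorem}\label{thm}
Under Assumptions~\ref{a:sc}--\ref{a:graph} there is a constant $c\in(0,1]$,
depending only on the constants in Assumptions~\ref{a:sc}--\ref{a:g}, with the
following property. Put $\alpha=\min_i\alpha_i$ and $\beta=\max_i\beta_i$, and
suppose that
\begin{equation}\label{eq:steps}
\beta\le c\min\{\rho^2,\sqrt{\alpha K}\},\qquad
\beta_1\le c\min\{\beta_2,\beta_3\}.
\end{equation}
Then for all $T,B_0\ge1$, both DSVRBGD-S and DSVRBGD-A satisfy
\[
\frac1T\sum_{t=0}^{T-1}\Ex\|\nabla F(\bar x_t)\|^2
\lesssim \nu_0^2+\nu_1^2+\omega^2\nu_2^2,
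\]
where $\omega=1+\beta/\sqrt{\alpha K\rho^3}$ and $\nu_0,\nu_1,\nu_2\ge0$ are given by
\begin{gather*}
\nu_0^2=\frac1{\eta T}\Big(\frac{F(x_0)-F_*}{\beta_1}
 +\frac{|y_0-y^*(x_0)|^2}{\beta_2}+\frac{|z_0-z^*(x_0)|^2}{\beta_3}\Big),\\
\nu_1^2=\frac{\sigma^2}{K}\sum_{i=1}^3\Big(a_i+\frac1{a_iB_0T}\Big),\qquad
\nu_2^2=\frac{|\bG(\Theta_0)|^2}{T}+\frac{\sigma^2}{B_0T}
 +\sigma^2\sum_{i=1}^3a_i^2.
\end{gather*}
\end{theorem}

As in \cite{ztwg}, the notation $O(\cdot)$ below hides the constants in
Assumptions~\ref{a:sc}--\ref{a:var} and quantities evaluated at the initial point.

\begin{corollary}\label{cor:source}
If $\alpha_i\asymp1/K$ and \eqref{eq:steps} holds, both algorithms satisfy
\begin{equation}\label{eq:source}
\frac1T\sum_{t=0}^{T-1}\Ex\|\nabla F(\bar x_t)\|^2
=O\bigg(\frac1{\eta T}+\frac1{\eta TB_0}+\sum_{i=1}^3\Big[\frac1{\beta_i\eta T}
+\frac1{\alpha_i\eta^2TKB_0}+\frac{\alpha_i\eta^2}{K}+\alpha_i^2\eta^3\Big]\bigg).
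\end{equation}
For $\epsilon\le K^{-2}$, $\eta\asymp K\sqrt\epsilon$ and
$B_0=\lceil\epsilon^{-1/2}\rceil$, this is $O(\epsilon)$ once
$T\ge1/(K\beta_1\epsilon^{3/2})$. One may take $\beta_1\asymp\rho^2$.
\end{corollary}
\begin{proof}
Here $\omega=O(1)$, because $\beta\le\rho^2$. Substituting $a_i=\alpha_i\eta^2$ and
using $\eta\le1$ gives \eqref{eq:source}. With the stated choices each term is
$O(\epsilon)$, since $\beta_1\le\beta_i\le1$. Condition \eqref{eq:steps} allows all
three $\beta_i$ to be constant multiples of $\rho^2$.
\end{proof}

\begin{remark}
Bound \eqref{eq:source} is the conclusion of Theorem~1 of \cite{ztwg}. It implies
that of Theorem~2, which has further nonnegative terms. The choice
$\beta_1,\beta_3\asymp\rho^4$, $\beta_2\asymp\rho^2$ gives their Corollaries~1
and~2. Their restriction $T\ge K^2/\rho^4$ is not needed. The constant factors in
our step-size condition differ from theirs. Appendix~\ref{app:diff} checks that
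their explicit conditions imply \eqref{eq:steps} when the unspecified constant in
their choice $\alpha_i=O(1/K)$ is taken small.
\end{remark}

\begin{corollary}\label{cor:free}
For any $\epsilon>0$, put $\gamma=\min\{K\sqrt\epsilon,\rho^2\}$ and take $\eta=1$,
$\alpha_i=\gamma^2/K$, $\beta_1=c^2\gamma$, $\beta_2=\beta_3=c\gamma$ and
$B_0=\lceil1/\gamma\rceil$. Both algorithms reach accuracy $O(\epsilon)$ once
\[
T\ge\frac1{K\epsilon^{3/2}}+\frac1{\rho^3\epsilon}.
\]
\end{corollary}
\begin{proof}
Condition \eqref{eq:steps} holds and $\omega^2\le4\rho^{-3}$. Theorem~\ref{thm} gives
the bound $O\big(\frac1{\gamma T}+\frac{\gamma^2}{K^2}+\frac1{\rho^3T}
+\frac{\gamma^4}{\rho^3K^2}\big)$. Now use $\gamma^2\le K^2\epsilon$,
$\gamma^2\le\rho^3$ and $1/\gamma\le1/(K\sqrt\epsilon)+\rho^{-3}$.
\end{proof}

\begin{remark}
The future-work section of \cite{ztwg} asks for a rate whose leading term is free of
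the spectral gap. Corollary~\ref{cor:free} gives one. It is the bilevel analogue of
\cite[Corollary~1]{xin}.
\end{remark}

\subsection{Key Challenges and Novelties}
\textbf{The projection.} Lemma~5 of \cite{ztwg} bounds $|\bar z_{t+1}-z^*|^2$ by
$|Z_{t+1}-z^*|^2$, drops the projection, and splits the result into mean and
disagreement. This leaves a term $|Z_t^\perp|^2$ with no small coefficient, which
forces $\beta_3=O(\rho^4)$. We use the same split but keep $|Z_t-z^*|^2$ on both
sides of the recursion. The gradient step contracts the mean, communication
contracts the disagreement at least as fast, and no such term is left over.

\textbf{The update order.} The query points matter only through their distance from
the current iterate and from the previous query point. In the trajectory norm both
distances are at most the step length, for either order.

\section{Future Work}
We have not optimized the dependence on the condition number, or the exponent of
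$\rho$ in the lower-order term of Corollary~\ref{cor:free}. Alternating updates that
reuse one sample for all three variables are outside the scope of this proof
(Remark~\ref{rem:conv}).

\section{Conclusion}
Both algorithms of \cite{ztwg} are gradient descent on $F$ with an error that is
small relative to the hypergradient, in mean square over the run. Proving this
directly gives their convergence bounds, with a better dependence on the network.

\appendix

\section{Useful Lemmas}\label{app:useful}
From now on, ``Lipschitz'' means Lipschitz with a constant $\lesssim1$.

\begin{lemma}\label{lem:problem}
Under Assumptions~\ref{a:sc}--\ref{a:var}:
\begin{enumerate}
\item[(a)] On $\mathcal C$, each $G^{(k)}(\cdot\,;\hat\xi)$ is Lipschitz and has
variance $\lesssim\sigma^2$.
\item[(b)] $\theta^*(x)\in\mathcal C$ and $G(\theta^*(x))=(\nabla F(x),0,0)$.
\item[(c)] For $0<s\le1/\ell_{g_y}$, the maps $y\mapsto y-sG_2(x,y)$ and
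$z\mapsto z-sG_3(x,y,z)$ are contractions with factor $1-s\mu$.
\item[(d)] $\theta^*$ and $\nabla F$ are Lipschitz.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) holds because $z$ and the two matrices multiplying it are bounded and
Lipschitz on $\mathcal C$. For (b), the definition of $z^*$ gives
$|z^*|\le c_{f_y}/\mu$ and $G_3(\theta^*)=0$. Differentiating
$\nabla_2g(x,y^*(x))=0$ and applying the chain rule gives
$\nabla F=G_1\circ\theta^*$. Both maps in (c) have Jacobian $I-s\nabla_{22}^2g$. For
(d), $\nabla^2_{22}g\succeq\mu I$, (a) and (b) give in turn
\begin{align*}
\mu|y^*(x)-y^*(x')|&\le|G_2(x,y^*(x'))-G_2(x',y^*(x'))|\lesssim|x-x'|,\\
\mu|z^*(x)-z^*(x')|&\le|G_3(x,y^*(x),z^*(x'))-G_3(\theta^*(x'))|\lesssim|x-x'|.
\end{align*}
So $\theta^*$ is Lipschitz, and hence so is $\nabla F=G_1\circ\theta^*$.
\end{proof}

By (a) and induction, all variables of the algorithm are square integrable, so the
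trajectory norms below are finite.

\begin{lemma}\label{lem:filter}
Let $q\in(0,1]$, and let $\Lambda$ be a fixed scalar or $K\times K$ matrix of norm at
most $1-q$. For a square-integrable sequence $H$, let $A=\mathcal R_\Lambda H$ be the
solution of $A_t=A_{t-1}\Lambda+H_t$ with $A_{-1}=0$. Then
$\nT{A_t}\le\nT{H_t}/q$. If $\Ex[H_t\mid H_0,\dots,H_{t-1}]=0$ for all $t\ge1$, then
$\nT{A_t}\le\nT{H_t}/\sqrt q$.
\end{lemma}
\begin{proof}
The triangle inequality gives $\nT{A_t}\le(1-q)\nT{A_t}+\nT{H_t}$. In the second
case the cross terms vanish, so $\nT{A_t}^2\le(1-q)\nT{A_t}^2+\nT{H_t}^2$.
\end{proof}

\section{Proof Sketch}\label{app:sketch}
Write $\theta_t^*=\theta^*(\bar x_t)=(\bar x_t,y_t^*,z_t^*)$. The proof follows two
numbers, the step length and the error caused by sampling and by the network:
\[
D=\nT{\Theta_{t+1}-\Theta_t},\qquad
e=\nT{\bar M_t-G(\bar\Theta_t)}+\sqrt\rho\,\nT{S_t^\perp}.
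\]
Ignore the terms $\nu_j$ for the moment. Step~1 bounds the estimation and tracking
errors through $D$. Step~2 bounds $D$ by $\eta\beta\nT{\bar M_t}$, so that $e$ is a
small fraction of $\nT{\bar M_t}$. Step~3 shows the same for
$\nT{\bar\Theta_t-\theta_t^*}$. Hence $\bar M_t$ equals $(\nabla F(\bar x_t),0,0)$ up
to a small relative error, and Step~4 applies the descent inequality.

\section{Proof of Theorem~\ref{thm}}\label{app:proof}
Let $L_F$ be the Lipschitz constant of $\nabla F$. Assume \eqref{eq:steps} with
$c\le\min\{1,1/\ell_{g_y},1/L_F\}$; in particular $\beta\mu\le\rho$. The constants in
$\lesssim$ do not depend on $c$. We will decrease $c$ twice, in Steps~2 and~4.

\subsection*{Step 1: Bounding the Estimation and Tracking Errors}
\begin{lemma}\label{lem:noise}
For both algorithms,
\[
\nT{\bar M_t-G(\bar\Theta_t)}\lesssim
 \nT{\Theta_t^\perp}+D+\frac{D}{\eta\sqrt{\alpha K}}+\nu_1,\qquad
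\nT{S_t^\perp}\lesssim\frac D\rho+\frac{\nu_2}{\sqrt\rho}.
\]
\end{lemma}
\begin{proof}
It suffices to treat one block $i$. We drop $i$ from $M,S,\Phi,\hat\xi,a$ and set
$\Phi_{-1}=\Theta_0$. Each block of $\Phi_t$ is either always taken from $\Theta_t$
or always taken from $\Theta_{t+1}$. Therefore
\begin{equation}\label{eq:query}
\nT{\Phi_t-\Theta_t}\le D,\qquad \nT{\Phi_t-\Phi_{t-1}}\le D.
\end{equation}

\textit{Estimation.} Let $\Gamma_t=\bG_i(\Phi_t)$. Put $N_t=M_t-\Gamma_t$ for $t\ge0$
and $N_{-1}=0$. Write
$\varepsilon_t(\Phi)=\bG_i(\Phi;\hat\xi_t)-\bG_i(\Phi)$. By \eqref{eq:M},
$N_t=(1-a)N_{t-1}+H_t$, where $H_0=N_0$ and
\[
H_t=a\,\varepsilon_t(\Phi_t)
 +(1-a)\big(\varepsilon_t(\Phi_t)-\varepsilon_t(\Phi_{t-1})\big)\qquad(t\ge1).
\]
Lemma~\ref{lem:problem}(a) and \eqref{eq:query} give
\begin{equation}\label{eq:H}
\nT{H_t}\lesssim D+a\sigma+\sigma/\sqrt{B_0T}.
\end{equation}
Conditionally on all samples drawn before $\hat\xi_t$, the columns of $H_t$ are
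independent and centered. Hence $\nT{\bar H_t}=\nT{H_t}/\sqrt K$, and the second part
of Lemma~\ref{lem:filter} applies to both $\bar H$ and $H^\perp$. In particular,
\[
\nT{\bar N_t}\le\frac{\nT{H_t}}{\sqrt{aK}}\lesssim\frac D{\eta\sqrt{\alpha K}}+\nu_1.
\]
Also $|\bar\Gamma_t-G_i(\bar\Theta_t)|\le|\bG_i(\Phi_t)-\bG_i(\bar\Theta_t)|
\lesssim|\Phi_t-\Theta_t|+|\Theta_t^\perp|$. With \eqref{eq:query}, this proves the
first claim.

\textit{Tracking.} By \eqref{eq:S}, $S^\perp$ is the image under $\mathcal R_J$ of the
sequence
\[
(M_t-M_{t-1})^\perp=1_{\{t=0\}}\Gamma_{-1}^\perp
 +(\Gamma_t-\Gamma_{t-1})^\perp+(N_t-N_{t-1})^\perp.
\]
We apply Lemma~\ref{lem:filter} with $q=\rho$ to each summand. The first vanishes for
$t\ge1$, so it contributes at most $|\bG(\Theta_0)|/\sqrt{\rho T}$. The second
contributes $\lesssim D/\rho$, by \eqref{eq:query}. Since
$N_t-N_{t-1}=H_t-aN_{t-1}$, the third is $\mathcal TH^\perp$, where
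\[
(\mathcal TA)_t=A_t-a\sum_{j=1}^{t}(1-a)^{j-1}A_{t-j}.
\]
The operator $\mathcal T$ is a combination of delays, with coefficients whose absolute
values sum to at most $2$. So it has norm at most $2$ and commutes with
$\mathcal R_J$. By \eqref{eq:H}, the third contribution is
\[
\nT{\mathcal T\mathcal R_JH^\perp}\le2\nT{H_t}/\sqrt\rho\lesssim(D+\nu_2)/\sqrt\rho.
\]
Adding the three contributions proves the second claim.
\end{proof}

\subsection*{Step 2: Bounding the Consensus Error and the Step Length}
\begin{lemma}\label{lem:network}
If $c$ is small enough, then $e\lesssim c\nT{\bar M_t}+\nu_1+\omega\nu_2$.
\end{lemma}
\begin{proof}
Projection does not increase disagreement, since
$|\mathcal P(A)^\perp|\le|\mathcal P(A)-\mathcal P(\bar A)|\le|A^\perp|$. So
\eqref{eq:Theta} gives
$|\Theta_{t+1}^\perp|\le(1-\eta\rho)|\Theta_t^\perp|+\eta\beta|S_t^\perp|$. As
$\Theta_0^\perp=0$, we have $\nT{\Theta_t^\perp}\le\nT{\Theta_{t+1}^\perp}$, and hence
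\begin{equation}\label{eq:cons}
\nT{\Theta_t^\perp}\le\frac\beta\rho\nT{S_t^\perp}\le\sqrt\rho\,\nT{S_t^\perp}.
\end{equation}
Since $\mathcal P(\Theta_t)=\Theta_t$, we also have
$|\Theta_{t+1}-\Theta_t|\le\eta|\Theta_tE-\Theta_t-\mathsf BS_t|$. By \eqref{eq:mean},
\eqref{eq:cons} and Lemma~\ref{lem:noise},
\[
D\le\eta\beta\Big(\nT{\bar M_t}+\frac3\rho\nT{S_t^\perp}\Big)
\lesssim\eta\beta\Big(\nT{\bar M_t}+\frac{\nu_2}{\rho^{3/2}}\Big)
 +\frac{\eta\beta}{\rho^2}D.
\]
Because $\eta\beta/\rho^2\le c$, the last term can be absorbed into the left side for
small $c$. Then \eqref{eq:cons} and Lemma~\ref{lem:noise} give
\[
e\lesssim\Big(\frac1{\sqrt\rho}+\frac1{\eta\sqrt{\alpha K}}\Big)D+\nu_1+\nu_2
\lesssim\Big(\frac\beta{\sqrt\rho}+\frac\beta{\sqrt{\alpha K}}\Big)
\Big(\nT{\bar M_t}+\frac{\nu_2}{\rho^{3/2}}\Big)+\nu_1+\nu_2.
\]
By \eqref{eq:steps}, the factor $\beta/\sqrt\rho+\beta/\sqrt{\alpha K}$ is at most $2c$
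and at most $\omega\rho^{3/2}$.
\end{proof}

\subsection*{Step 3: Bounding the Optimization Error for $y$ and $z$}
\begin{lemma}\label{lem:opt}
We have $\nT{\bar\Theta_t-\theta_t^*}\lesssim e+c\nT{\bar M_t}+\nu_0$.
\end{lemma}
\begin{proof}
Consider $z$ first. Put
\[
p_t=\bar M_{3,t}-G_3(\bar x_t,y_t^*,\bar z_t),\qquad A_t=Z_tE-\beta_3S_{3,t}-z_t^*.
\]
By Lemma~\ref{lem:problem}(b,c), \eqref{eq:mean} and Assumption~\ref{a:graph},
\[
|\bar A_t|\le(1-\beta_3\mu)|\bar z_t-z_t^*|+\beta_3|p_t|,\qquad
|A_t^\perp|\le(1-\rho)|Z_t^\perp|+\beta_3|S_t^\perp|.
\]
Square both bounds using $((1-s)u+v)^2\le(1-s)u^2+v^2/s$ for $s\in(0,1]$, and add
them. Since $\beta_3\mu\le\rho$ and $\beta_3\le\rho^2$,
\[
|A_t|^2\le(1-\beta_3\mu)|Z_t-z_t^*|^2+\beta_3\big(|p_t|^2/\mu+\rho|S_t^\perp|^2\big).
\]
The projection is nonexpansive and fixes $z_t^*$. With $q=\eta\beta_3\mu\le1$,
convexity therefore gives
\[
|Z_{t+1}-z_t^*|^2\le(1-\eta)|Z_t-z_t^*|^2+\eta|A_t|^2
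\le(1-q)|Z_t-z_t^*|^2+\eta\beta_3\big(|p_t|^2/\mu+\rho|S_t^\perp|^2\big).
\]
The target moves slowly: by Lemma~\ref{lem:problem}(d), \eqref{eq:mean} and
\eqref{eq:steps},
$|z_{t+1}^*-z_t^*|\lesssim\eta\beta_1|\bar M_t|\lesssim cq|\bar M_t|$. Using
$(u+v)^2\le(1+q/2)u^2+3v^2/q$, we obtain
\[
|Z_{t+1}-z_{t+1}^*|^2-(1-q/2)|Z_t-z_t^*|^2
\lesssim q\big(|p_t|^2+\rho|S_t^\perp|^2+c^2|\bar M_t|^2\big).
\]
Take expectations, sum over $t<T$, divide by $qT/2$ and take square roots:
\begin{equation}\label{eq:opt}
\nT{Z_t-z_t^*}\lesssim\nT{p_t}+e+c\nT{\bar M_t}+\nu_0.
\end{equation}

The same computation applies to $Y_t-y_t^*$, with block $2$ in place of block $3$, no
projection, and $p_t=\bar M_{2,t}-G_2(\bar x_t,\bar y_t)$. In that case
$\nT{p_t}\le e$, so $\nT{Y_t-y_t^*}\lesssim e+c\nT{\bar M_t}+\nu_0$. For $z$,
Lemma~\ref{lem:problem}(a) gives $\nT{p_t}\lesssim e+\nT{Y_t-y_t^*}$, so
\eqref{eq:opt} yields the same bound for $\nT{Z_t-z_t^*}$. Finally,
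$|\bar\Theta_t-\theta_t^*|\le|Y_t-y_t^*|+|Z_t-z_t^*|$.
\end{proof}

\subsection*{Step 4: Descent}
\begin{proof}[Proof of Theorem~\ref{thm}]
Put $b=\nT{\bar M_t-G(\theta_t^*)}$ and $\nu=\nu_0+\nu_1+\omega\nu_2$. Since
$G(\theta_t^*)=(\nabla F(\bar x_t),0,0)$, we have
$\nT{\bar M_t}\le\nT{\nabla F(\bar x_t)}+b$. As $G$ is Lipschitz,
Lemmas~\ref{lem:network} and~\ref{lem:opt} give
\[
b\lesssim e+\nT{\bar\Theta_t-\theta_t^*}
\lesssim c\big(\nT{\nabla F(\bar x_t)}+b\big)+\nu.
\]
For small $c$ it follows that
\begin{equation}\label{eq:rel}
b\le\tfrac12\nT{\nabla F(\bar x_t)}+C\nu,\qquad C\lesssim1.
\end{equation}
By \eqref{eq:mean}, smoothness of $F$ and $\eta\beta_1L_F\le1$,
\begin{align*}
F(\bar x_{t+1})-F(\bar x_t)
&\le-\eta\beta_1\langle\nabla F(\bar x_t),\bar M_{1,t}\rangle
 +\frac{\eta\beta_1}2|\bar M_{1,t}|^2\\
&=\frac{\eta\beta_1}2\big(|\bar M_{1,t}-\nabla F(\bar x_t)|^2
 -|\nabla F(\bar x_t)|^2\big).
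\end{align*}
Sum over $t<T$, take expectations and use \eqref{eq:rel}:
\[
\nT{\nabla F(\bar x_t)}^2\le2\nu_0^2+b^2
\le2\nu_0^2+\tfrac12\nT{\nabla F(\bar x_t)}^2+2C^2\nu^2.
\]
Hence $\nT{\nabla F(\bar x_t)}^2\lesssim\nu^2$, which is the theorem.
\end{proof}

\section{Discussion on the Differences from the Step Sizes of \cite{ztwg}}
\label{app:diff}
This comparison is not used in the proof. The explicit step-size conditions in
Appendices~C and~D of \cite{ztwg} involve auxiliary constants $\tilde c_j$, which
depend on the unspecified constant in $\alpha_i=O(1/K)$. Take $\alpha_i=\kappa/K$ with
$\kappa\le1$. For both algorithms, the definitions there give
$\tilde c_0\gtrsim\kappa^{-2}$, $\tilde c_1\gtrsim\kappa^{-1}$ and
$\tilde c_2\gtrsim\tilde c_0$. For the alternating one they also give
$\tilde c_3\gtrsim\tilde c_0$. Both sets of conditions therefore imply $\eta\le1$,
$\alpha_i\eta^2\le1$ and
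\[
\beta_1,\beta_2\lesssim\frac{\rho^2}{\sqrt{\tilde c_0}},\qquad
\beta_3\lesssim\frac{\rho^4}{\tilde c_1},\qquad
\beta_1\lesssim\frac{\beta_2}{\sqrt{\tilde c_0}},\qquad
\beta_1\lesssim\frac{\beta_3}{\sqrt{\tilde c_1}}.
\]
Consequently
\[
\beta\lesssim\kappa\rho^2\le\sqrt\kappa\,\min\{\rho^2,\sqrt{\alpha K}\},\qquad
\beta_1\lesssim\sqrt\kappa\,\min\{\beta_2,\beta_3\}.
\]
So for every $\kappa$ below a threshold that depends only on the constants in
Assumptions~\ref{a:sc}--\ref{a:g}, all step sizes admitted in \cite{ztwg} satisfy
\eqref{eq:steps}. For any other fixed values of $K\alpha_i$,
Corollary~\ref{cor:source} gives the same bound under \eqref{eq:steps}. That condition
is weaker than theirs in its dependence on $\rho$, but its constant factors may be
smaller.

\end{document}
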